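\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Learning Causal Graphs with Economies of Scale:\\
An Approximation Scheme for Boundedly Many Technologies\\ and a Sharp Threshold for Submodular Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to orient a causal graph at minimum cost when the cost of an experiment is not the sum of the costs of its variables. We assume non-adaptive perfect interventions and no latent variables, so the unoriented edges form a chordal graph and each of them must be cut by some experiment. In our cost model, an experiment is run with one of $k$ technologies. It pays a set-up cost and a price for each variable, and within a technology a larger set-up cost buys lower prices. For every fixed $k$ we give a polynomial-time approximation scheme. This yields a scheme for every sum of a fixed number of nondecreasing concave functions of additive weights. If the number of experiments is limited, the scheme exceeds the limit by a factor of at most $1+\varepsilon$. Unless $\mathrm{P}=\mathrm{NP}$, neither $k$ nor the number of summands can be left unbounded. For general monotone submodular costs given by an oracle, with no limit on the number of experiments, the best polynomial-time approximation ratio is $(1+o(1))\log_2\chi$, where $\chi$ is the chromatic number.
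\end{abstract}

\section{Introduction}
Observational data usually leave some causal directions undetermined, and the experiments that determine them are expensive. Two ways of measuring this expense have been studied extensively. One counts the experiments \cite{Eberhardt2005,Hauser2014}. The other, due to Kocaoglu, Dimakis and Vishwanath \cite{Kocaoglu2017}, gives each variable a weight and charges it every time the variable is randomized.

A laboratory often faces neither cost. Suppose a scientist perturbs genes. Each experiment has a fixed cost for preparing a cell culture. She can deliver reagents by hand, or pay more up front for an automated protocol that makes each additional gene cheaper. Some genes can be knocked out, while others can only be reached by a drug, with a different price list.

Such economies of scale change the best design. Let the unoriented graph be complete on $n=4^r$ variables, and let an experiment on a set $I$ cost $\sqrt n+|I|$. The design that is optimal for additive weights uses $n-1$ singletons and costs $\Theta(n^{3/2})$. A design with the fewest experiments costs $\Theta(n\log n)$. Arranging the variables in a square and intervening on each row and each column costs only $4n$. On a general graph with unequal prices, the number of experiments, the investment in each one and the variables in each one must all be chosen together.

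We ask for which cost functions this choice can be made almost optimally in polynomial time.

\medskip
\noindent\textbf{Our Contributions:}
All results concern non-adaptive designs for chordal graphs, the setting of \cite{Kocaoglu2017}.
\begin{itemize}
\item We give a deterministic polynomial-time approximation scheme for any fixed number of \emph{technologies} (Theorem~\ref{thm:main}). A technology is a price list in which every variable's price falls, in an arbitrary way, as the set-up cost rises. Prices may be infinite. Given a limit $m$, the scheme uses at most $(1+\varepsilon)m$ experiments and costs at most $1+\varepsilon$ times the best design with at most $m$.
\item We deduce the same guarantee when the cost of an experiment is any nondecreasing concave function of its total weight, or a sum of a fixed number of such functions with different weights (Corollary~\ref{cor:concave}).
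\item We show that, unless $\mathrm{P}=\mathrm{NP}$, both fixed numbers must be bounded and no fully polynomial scheme exists (Proposition~\ref{prop:hard}).
\item For monotone submodular costs given by an oracle, and an unlimited number of experiments, we achieve ratio $\log_2\chi+O(\log\log\chi)$. Ratio $\lceil\log_2\chi\rceil$ requires exponentially many queries (Theorem~\ref{thm:submodular}).
\end{itemize}

The main tool is a list coloring lemma. It shows that duplicating a small fraction of the experiments provides a conflict-free fallback, at a bounded markup, for every variable that might need one. The running time of the scheme has an enormous constant factor, so the result settles a question of complexity and is not meant for implementation.

\section{Background and Notation}
This section recalls the combinatorial form of intervention design and the algorithmic facts that we use. Logarithms are in base $2$.

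\subsection{Interventions and Separating Systems}
We assume an acyclic causal model with no latent variables, faithfulness, and perfect interventions with known targets. Observational data determine the essential graph. Its undirected edges form a chordal graph $G=(V,E)$ \cite{Andersson1997}. Let $n=|V|$, let $\chi$ be the chromatic number, and assume $E\neq\emptyset$. We allow $G$ to be disconnected, because a shared set-up cost ties its components together.

A family of subsets of $V$ is a \emph{$G$-separating system} if every edge has exactly one endpoint in some member. A non-adaptive family of interventions is guaranteed to orient $G$ if and only if it is a $G$-separating system \cite[Theorem 1]{Kocaoglu2017}; see also \cite{Hauser2014,Lindgren2018}. We call such a family a \emph{design}. The \emph{label} of a vertex is the set of experiments that contain it. A family is a design exactly when its labeling is \emph{proper}, meaning that adjacent vertices have different labels \cite{Cai1984}.

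If an intervention on $I$ costs $f(I)\ge0$, a design $\mathcal I$ costs $\sum_{I\in\mathcal I}f(I)$. Let $\OPT_m$ be the least cost of a design with at most $m$ interventions, and let $\OPT$ be the least cost with no limit. Scan any design and delete each set that does not refine the partition of $V$ induced by the previous sets. A design with fewer than $n$ sets remains. Hence $\OPT=\OPT_n$, and we may assume $m\le n$.

\subsection{Chordal Graphs and Polytopes}
We fix an ordering of $V$ in which the earlier neighbors $N^-(v)$ of each vertex $v$ form a clique. Every clique lies in some $N^-(v)\cup\{v\}$, so a packing constraint on all cliques amounts to $n$ inequalities. We use four standard facts.
\begin{enumerate}
\item[(F1)] If every vertex of a chordal graph has a list of colors at least as large as the clique number, then scanning the ordering gives a proper coloring from the lists.
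\item[(F2)] A maximum weight independent set of a chordal graph can be found in polynomial time \cite{Frank1975}.
\item[(F3)] A chordal graph with clique number $\omega$ has treewidth $\omega-1$. Dynamic programming therefore optimizes a linear function over its proper partial colorings with $J$ colors in $(J+1)^{O(\omega)}$ times polynomial time.
\item[(F4)] Given an oracle for linear optimization over a $0/1$ polytope, one can in oracle-polynomial time solve linear programs that include membership in this polytope as a constraint. One can also write any rational point of the polytope as a convex combination of vertices \cite[Chapter 6]{GLS1988}.
\end{enumerate}

\section{Related Work}
The least number of non-adaptive experiments is $\lceil\log\chi\rceil$ \cite{Cai1984,Hauser2014}. Limits on the size of each experiment are treated in \cite{Eberhardt2005,Hyttinen2013,Shanmugam2015}. For additive costs, \cite{Kocaoglu2017} solves the problem exactly when the number of experiments is unlimited. Under a limit $m$, it formulates an integer program over a coloring polytope and solves it for trees and clique trees. Lindgren et al.\ \cite{Lindgren2018} prove that the limited problem is NP-hard, and give a ratio close to $2$ when $m\ge\log\chi+\log\log n+5$. Their algorithm respects the limit exactly, while ours may exceed it slightly.

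Additive costs with latent variables are studied in \cite{Addanki2020,Addanki2021}. Choo et al.\ \cite{Choo2022} combine an additive cost with a uniform charge per experiment, for the different task of verifying a given causal graph. We know of no earlier approximation scheme for graph separating systems with concave costs or with several price lists. Concave costs have been studied for ordinary coloring, where the sets are disjoint and independent; \cite{Fukunaga2008} gives constant ratios on perfect graphs.

Several of our ingredients are borrowed. Replacing a concave cost by a minimum of affine costs is standard \cite{Magnanti2004}, and geometric grouping goes back to bin packing \cite{Karmarkar1982}. Independent rounding along an elimination ordering, analyzed by Chebyshev's inequality, is due to DeHaan and Friggstad \cite{DeHaan2024}. They maximize the weight of a colorable subgraph, so they can discard a vertex whose rounding fails. We must label every vertex, which is the purpose of Lemma~\ref{lem:fallback}. For submodular costs we use threshold rounding of the Lov\'asz extension as in \cite{Iwata2009}, and the method of indistinguishable oracles as in \cite{Goel2009,Svitkina2011}.

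\section{Intervention Design with Economies of Scale}
We now define the cost model and state the main result.

\begin{definition}
A \emph{tariff} is a pair $(a,c)$ of a set-up cost $a\ge0$ and prices $c:V\to[0,\infty]$. A \emph{technology} is a list of tariffs $(a_1,c_1),\dots,(a_s,c_s)$ with $a_1\le\dots\le a_s$ and $c_1(v)\ge\dots\ge c_s(v)$ for every $v$. Given $k$ technologies, the cost of an intervention is
\[
f(I)=\min_{(a,c)}\Big(a+\sum_{v\in I}c(v)\Big),
\]
where the minimum is over all tariffs of all $k$ technologies.
\end{definition}

All finite numbers in the input are rational. The lists may have any length, and different technologies need not be related. The single tariff $(1,0)$ counts experiments, and the single tariff $(0,w)$ is the cost of \cite{Kocaoglu2017}. The bottleneck cost $\max_{v\in I}w_v$ is also one technology: at set-up cost $a$, the price of $v$ is $0$ if $w_v\le a$ and $\infty$ otherwise.

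\begin{theorem}
\label{thm:main}
There is a deterministic algorithm that, given a chordal graph $G$, $k$ technologies, $\varepsilon\in(0,1]$ and an integer $m$ with $\OPT_m<\infty$, returns a design with at most $(1+\varepsilon)m$ interventions and cost at most $(1+\varepsilon)\OPT_m$. Its running time is $F(k,\varepsilon)\,n^{O(k/\varepsilon)}$ times a fixed polynomial in the input length, for some function $F$. Taking $m=n$ gives cost at most $(1+\varepsilon)\OPT$.
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:scheme}.
\end{proof}

The function $F$ in our proof is a tower of exponentials. Theorem~\ref{thm:main} also covers experiments that consume several resources, each with its own volume discount.

\begin{corollary}
\label{cor:concave}
Fix $d$ and $\varepsilon>0$. Let $G$ be chordal, let $m\ge\lceil\log\chi\rceil$, and let
\[
f(I)=\sum_{i=1}^d g_i\Big(\sum_{v\in I}w_i(v)\Big).
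\]
Here the $w_i(v)$ are nonnegative integers, and each $g_i$ is a nonnegative, nondecreasing, concave function on the nonnegative integers that can be evaluated in polynomial time. A design with at most $(1+\varepsilon)m$ interventions and cost at most $(1+\varepsilon)\OPT_m$ can be found in polynomial time.
\end{corollary}
\begin{proof}
Deferred to the appendix.
\end{proof}

\section{The Approximation Scheme}
\label{sec:scheme}
The scheme first guesses which tariffs to buy. It then adds a few copies of them and assigns labels by rounding a linear program. Throughout, $q=\lceil20/\varepsilon\rceil$. The four lemmas of this section are proved in the appendix.

\subsection{Choosing the Experiments}
Define \emph{breakpoints} by $\theta_0=0$ and $\theta_{i+1}=\theta_i+1+\lfloor\theta_i/q\rfloor$. The $i$th \emph{group} is $\{\theta_i+1,\dots,\theta_{i+1}\}$. The following properties are immediate. There are $O(q\log N)$ breakpoints up to $N\ge2$. The least breakpoint that is at least an integer $N\ge0$ is at most $(1+1/q)N$. The group containing $p$ has more than $p/(q+1)$ elements.

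\begin{definition}
A \emph{plan} $\cP$ consists, for each technology $j$, of experiments at positions $1,\dots,m_j$, each with a tariff of that technology. As the position increases, set-up costs do not increase and prices do not decrease. The plan is \emph{regular} if each $m_j$ is a breakpoint and, in each technology, the tariff is constant on each group.
\end{definition}

Let $|\cP|$ be the number of experiments and $a(\cP)$ their total set-up cost. For a label $\ell$, let $c_v(\ell)$ be the sum of the prices of $v$ in the experiments of $\ell$. Let $\val(\cP)$ be the least total price $\sum_vc_v(\ell(v))$ of a proper labeling, or $\infty$ if there is none. A proper labeling gives a design that costs at most $a(\cP)$ plus its total price.

\begin{lemma}
\label{lem:plans}
In $(qn)^{O(kq)}$ times polynomial time, one can list regular plans with $|\cP|\le(1+1/q)m$ such that one of them satisfies
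$a(\cP)+\val(\cP)\le(1+1/q)(1+2/q)\OPT_m$.
\end{lemma}

We extend a regular plan $\cP$ to a set of experiments $\cP^+$ by adding three kinds of copies in each technology $j$.
\begin{itemize}
\item Each group of size $\nu$ receives $\lfloor\nu/q\rfloor$ more experiments with the same tariff, called its \emph{twins}.
\item For each $i\ge1$ with $iq\le m_j$, the $i$th \emph{marker} is a copy of the experiment at position $iq$.
\item For each such $i$, the $i$th \emph{reserve} is a second copy of that experiment.
\end{itemize}
The set-up cost at position $iq$ is at most the average over positions $(i-1)q+1,\dots,iq$. Hence
\begin{equation}
\label{eq:extend}
|\cP^+|\le(1+3/q)|\cP|,\qquad a(\cP^+)\le(1+3/q)\,a(\cP).
\end{equation}
Positions always refer to $\cP$. The \emph{depth} of a label of $\cP$ is the largest position it uses. The empty label has depth $0$. At most $2^{kD}$ labels have depth at most $D$.

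\subsection{A Fallback Labeling}
Let $\Lambda_v$ consist of the $n$ labels of $\cP$ that are cheapest for $v$ (all labels, if there are fewer), omitting those of infinite price. These can be found by adding one experiment at a time and keeping the $n$ cheapest subsets. A vertex has fewer than $n$ neighbors, so it can always switch to one of its $n$ cheapest labels. If $\val(\cP)<\infty$, some optimal labeling therefore has $\ell(v)\in\Lambda_v$ for all $v$.

Consider the following linear program, in which $x_{v,\ell}=0$ for $\ell\notin\Lambda_v$:
\begin{equation}
\label{eq:lp}
\begin{aligned}
\min\quad&\sum_v\sum_{\ell\in\Lambda_v}c_v(\ell)\,x_{v,\ell}\\
\text{s.t.}\quad&\sum\nolimits_{\ell}x_{v,\ell}=1&&\text{for every vertex }v,\\
&\sum\nolimits_{v\in K}x_{v,\ell}\le1&&\text{for every clique $K$ and label }\ell,\\
&x\ge0.
\end{aligned}
\end{equation}
Let $x^0$ be an optimal solution and put $\lambda_v=\sum_{\ell\in\Lambda_v}c_v(\ell)x^0_{v,\ell}$. Then $\sum_v\lambda_v\le\val(\cP)$.

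Randomized rounding will leave some vertices without a label. A small failure probability does not suffice to bound the cost, because all labels still available to such a vertex may have infinite price. The next lemma provides a replacement in advance.

\begin{lemma}
\label{lem:fallback}
There are positive integers $D_0$ and $C$, depending only on $k$ and $q$, with the following property. Let $\mu_v$ be the lowest price of $v$ among the experiments at position $D_0$, with $\mu_v=\infty$ if there are none. In polynomial time one can find a proper labeling $\varphi$ in $\cP^+$ of the vertices with $\mu_v<\infty$, such that every label $\varphi(v)$ contains a marker and
\[
\pi_v:=c_v(\varphi(v))\le C(\lambda_v+\mu_v).
\]
\end{lemma}

The proof sorts the vertices by how many labels they can afford with a constant multiple of their budget. Vertices that can afford about $2^r$ labels may have very different prices. Nevertheless, the labels within their original budgets all lie in one family of about $2^{(1+\delta)r}$ labels, for a small $\delta$. This bounds the cliques among them. The reserves then give each of them about $2^{(1+2\delta)r}$ affordable labels, which is enough for (F1).

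We will use repeatedly that a label of depth at least $D_0$ has $c_v(\ell)\ge\mu_v$.

\subsection{Rounding}
Put $S=Cq$ and define
\[
D_{s+1}=36q^2(q+1)S\cdot2^{kD_s},\qquad s=0,\dots,S-1.
\]
A label of $\cP$ is \emph{short} if its depth is at most $D_S$. There are boundedly many short labels, and we constrain them exactly by means of the coloring polytope used in \cite{Kocaoglu2017}.

\begin{lemma}
\label{lem:strong}
Suppose $\val(\cP)<\infty$. In time polynomial in the input length, times a function of $k$ and $q$, one can find numbers $x_{v,\ell}\ge0$ for $\ell\in\Lambda_v$, and $y_v\ge0$ with $y_v=0$ when $\mu_v=\infty$, such that:
\begin{enumerate}
\item[(a)] $y_v+\sum_\ell x_{v,\ell}=1$ for every $v$, and $x$ satisfies the clique constraints of \eqref{eq:lp};
\item[(b)] the restriction of $x$ to the short labels is an explicitly given convex combination of proper partial labelings;
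\item[(c)] $Z:=\sum_v\sum_{\ell\in\Lambda_v}c_v(\ell)x_{v,\ell}+\sum_{v:\mu_v<\infty}\pi_vy_v\le(1+1/q)\val(\cP)$.
\end{enumerate}
\end{lemma}

A very deep label uses a large group. The twins of that group supply many other labels of the same price, and they absorb the fluctuations of independent rounding.

\begin{lemma}
\label{lem:round}
From the output of Lemma~\ref{lem:strong}, one can compute in deterministic polynomial time a proper labeling of $G$ in $\cP^+$ with total price at most $(1+7/q)\val(\cP)$.
\end{lemma}

\begin{algorithm}[ht!]
\begin{small}
\caption{Intervention Design with $k$ Technologies}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} A chordal graph $G$, $k$ technologies, a limit $m$, an accuracy $\varepsilon$.
\FOR{each regular plan $\cP$ listed by Lemma~\ref{lem:plans}}
\STATE Add twins, markers and reserves to obtain $\cP^+$.
\STATE Solve \eqref{eq:lp}. Skip $\cP$ if it is infeasible.
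\STATE Compute the fallback labeling of Lemma~\ref{lem:fallback}.
\STATE Solve the linear program in the proof of Lemma~\ref{lem:strong}. Skip $\cP$ if it is infeasible.
\STATE Round the solution to a design by Lemma~\ref{lem:round}.
\ENDFOR
\STATE {\bfseries Output:} The cheapest design found.
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main}. By Lemma~\ref{lem:plans} and \eqref{eq:extend}, every design it finds has at most $(1+3/q)(1+1/q)m\le e^{4/q}m$ interventions. For the good plan of Lemma~\ref{lem:plans}, the design costs at most
\[
(1+3/q)\,a(\cP)+(1+7/q)\val(\cP)\le e^{10/q}\,\OPT_m.
\]
Finally, $e^{10/q}\le e^{\varepsilon/2}\le1+\varepsilon$. The running time follows from the four lemmas.
\end{proof}

\section{More General Cost Functions}
This section examines how far the scheme can be extended. The number of interventions is unlimited throughout.

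\begin{proposition}
\label{prop:hard}
\begin{enumerate}
\item[(i)] Computing $\OPT$ is NP-hard on interval graphs, even for a single tariff with polynomially bounded integer entries.
\item[(ii)] If $k$ is part of the input, the problem on stars is at least as hard to approximate as set cover.
\item[(iii)] If $d$ is part of the input, the problem of Corollary~\ref{cor:concave} on matchings is at least as hard to approximate as vertex cover.
\end{enumerate}
Thus, unless $\mathrm{P}=\mathrm{NP}$, there is no fully polynomial scheme in case (i), and no polynomial-time approximation scheme in cases (ii) and (iii).
\end{proposition}
\begin{proof}
Deferred to the appendix.
\end{proof}

The costs of Corollary~\ref{cor:concave} are monotone and submodular. For that whole class, the best ratio is asymptotically the minimum number of experiments.

\begin{theorem}
\label{thm:submodular}
Let $f$ be monotone and submodular with $f(\emptyset)=0$, given by a value oracle.
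\begin{enumerate}
\item[(i)] For a chordal graph, put $h=\lceil\log(\chi+1)\rceil$. A design of cost at most $(h+2\lceil\log h\rceil+2)\OPT$ can be found in polynomial time.
\item[(ii)] Fix $\chi\ge2$. Suppose a randomized algorithm returns, with probability at least $1/2$ on each instance, a design of cost at most $\lceil\log\chi\rceil\OPT$. Then it needs $2^{\Omega(n)}$ queries for infinitely many $n$, where the constant depends on $\chi$. This holds even if $G$ is a disjoint union of cliques of size $\chi$ and $f$ is a matroid rank function.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to the appendix.
\end{proof}

\newpage
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:plans}}
Take a design of cost $\OPT_m$ and fix a cheapest tariff for each of its at most $m\le n$ experiments. Let $A$ be their total set-up cost and $a^*\le A$ the largest one. Let $h_0$ be the least integer with $(1+1/q)^{h_0}\ge qn$. Put $A_h=a^*(1+1/q)^{-h}$ for $0\le h\le h_0$, and $A_{h_0+1}=0$.

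The \emph{level} of an experiment with set-up cost $a$ is the largest $h\le h_0$ with $A_h\ge a$. It satisfies $A_h\le(1+1/q)a+a^*/(qn)$. Let $N_j(h)$ count the experiments of technology $j$ with level at most $h$. Summing over the experiments gives
\begin{equation}
\label{eq:levels}
\sum_j\sum_{h=0}^{h_0}N_j(h)(A_h-A_{h+1})\le(1+2/q)A.
\end{equation}

Let $N'_j(h)$ be the least breakpoint that is at least $N_j(h)$. Define a plan with $m_j=N'_j(h_0)$ as follows. For position $p$ of technology $j$, let $h(p)$ be the least $h$ with $p\le N'_j(h)$. Use the last tariff in the list whose set-up cost is at most $A_{h(p)}$. Such a tariff exists, because some original experiment of technology $j$ has level $h(p)$.

This plan is regular and has at most $(1+1/q)m$ experiments. Its set-up cost is at most the left side of \eqref{eq:levels} with $N'_j$ in place of $N_j$, hence at most $(1+1/q)(1+2/q)A$. Sort the original experiments of technology $j$ by increasing level. The $p$th one has level at least $h(p)$, so its set-up cost is at most $A_{h(p)}$. The new tariff at position $p$ therefore comes no earlier in the list, and its prices are no larger. Reusing the original labeling gives $\val(\cP)\le\OPT_m-A$, which proves the cost bound.

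The plan is determined by $a^*$ and the maps $N'_j$. Each $N'_j$ is a nondecreasing map between two ordered sets of size $O(q\log(qn))$, so it has $(qn)^{O(q)}$ possible values. We try all choices and keep those that define a plan with at most $(1+1/q)m$ experiments. \qed

\subsection*{Proof of Lemma~\ref{lem:fallback}}
Put $\delta=1/(4kq)$ and $\beta=16kq+1$. Choose an integer $D_0\ge kq$ so large that
\begin{equation}
\label{eq:D0}
2^{(1+2\delta)(\rho-kq)-k-1}\ge2\rho^k\,2^{(1+\delta)\rho}\qquad\text{for all }\rho\ge D_0.
\end{equation}
Put $\Gamma=\max\{D_0,16kq\beta\}$ and $C=2(k+2)\Gamma$. We consider only vertices with $\mu_v<\infty$, and give each the budget $b_v=2\lambda_v+\mu_v$.

\paragraph{Affordable boxes.}
For $1\le t\le p\le m_j$, the \emph{box} $(p,t)$ of technology $j$ is the family of sets of at most $t$ of its first $p$ experiments. The box is \emph{affordable} for $v$ if $t$ times the price of $v$ at position $p$ is at most $\Gamma b_v$. The trivial box $\{\emptyset\}$ also counts as affordable. Prices do not decrease with position, so every member of an affordable box has price at most $\Gamma b_v$.

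Let $r_{v,j}$ be the least integer $r\ge1$ such that every box of technology $j$ affordable for $v$ has at most $2^r$ members. The largest such box has at least $2^{r_{v,j}-1}$ members, and strictly more if $r_{v,j}\ge2$. Put $r_v=\sum_jr_{v,j}$. Since $D_0\mu_v\le\Gamma b_v$, the box $(D_0,D_0)$ is affordable in some technology. Hence $r_v\ge D_0$.

\paragraph{A common family for all cheap labels.}
For $r\ge1$, let $U_r$ be the family of finite sets $Y$ of positive integers with
\[
\prod_{p\in Y,\ p>r}\frac pr\le2^{2r/\Gamma}.
\]
This family does not depend on any prices. We claim that if $c_v(\ell)\le b_v$, then the positions that $\ell$ uses in technology $j$ form a member of $U_r$, where $r=r_{v,j}$.

Let $p>r$ be such a position, and let $\gamma\le b_v$ be the price of $v$ there. The box $(p,r+1)$ has at least $2^{r+1}$ members, so it is not affordable. Thus $(r+1)\gamma>\Gamma b_v$. It follows that $\gamma>0$, and that $t=\lfloor\Gamma b_v/\gamma\rfloor$ satisfies $1\le t\le r$ and $t\ge\Gamma b_v/(2\gamma)$. The box $(p,t)$ is affordable, so
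\[
(p/r)^t\le(p/t)^t\le\binom pt\le2^r,
\qquad\text{and hence}\qquad
\log\frac pr\le\frac rt\le\frac{2r}{\Gamma}\cdot\frac{\gamma}{b_v}.
\]
The prices $\gamma$ of these positions sum to at most $b_v$. Adding the inequalities proves the claim.

We count $U_r$ by Rankin's trick. There are $2^r$ choices for $Y\cap\{1,\dots,r\}$. The remaining part $Y'$ satisfies $1\le\big(2^{2r/\Gamma}\prod_{p\in Y'}r/p\big)^\beta$. Sum the right side over all finite sets $Y'$ of integers above $r$, and use $\sum_{p>r}(r/p)^\beta\le r/(\beta-1)$. This gives
\[
|U_r|\le2^{r+2\beta r/\Gamma}\prod_{p>r}\big(1+(r/p)^\beta\big)
\le2^{r+2\beta r/\Gamma}\,e^{r/(\beta-1)}\le2^{(1+\delta)r}.
\]
The last step holds because $2\beta/\Gamma\le\delta/2$ and $(\log e)/(\beta-1)\le\delta/2$.

\paragraph{Cliques are small.}
Let $V_i$ be the set of vertices with $\lfloor r_v/(kq)\rfloor=i$. Fix a nonempty class $V_i$ and put $\rho=(i+1)kq$. Then $i\ge1$, $\rho>D_0$, and $\rho-kq\le r_v<\rho$ for $v\in V_i$.

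The vector $(r_{v,1},\dots,r_{v,k})$ takes at most $\rho^k$ values on $V_i$. By the claim, one family of at most $\rho^k2^{(1+\delta)\rho}$ labels contains every label $\ell$ with $c_v(\ell)\le b_v$ for some $v\in V_i$. By Markov's inequality, each $v\in V_i$ puts at least half of its $x^0$-mass on this family. A clique puts mass at most $1$ on each label. So every clique of $G[V_i]$ has at most $2\rho^k2^{(1+\delta)\rho}$ vertices.

\paragraph{Lists are large.}
Let $v\in V_i$. Choose a technology $j$ with $r_{v,j}\ge r_v/k$, and let $(p,t)$ be its largest affordable box. Since $r_{v,j}\ge iq\ge2$, this box has more than $2^{r_{v,j}-1}$ members. It has at most $2^p$ members, so $p\ge r_{v,j}\ge iq$. The list of $v$ consists of all unions of
\begin{itemize}
\item one member of a fixed largest affordable box in each of the $k$ technologies,
\item at most $t$ of the first $\lfloor p/q\rfloor$ reserves of technology $j$, and
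\item the $i$th marker of technology $j$.
\end{itemize}
These reserves and this marker are copies of positions at most $p$. Each label in the list therefore has price at most $(k+2)\Gamma b_v\le C(\lambda_v+\mu_v)$.

Let $R$ be the number of choices of reserves. Since $p\ge q$, the positions $1,\dots,p$ can be split into at most $2q$ parts of size at most $\lfloor p/q\rfloor$. A member of the box $(p,t)$ can meet each part in at most $R$ ways. Hence $R^{2q}\ge2^{r_{v,j}-1}$, which gives $R\ge2^{2\delta r_v-1}$. The list thus has at least
\[
2^{r_v-k}R\ge2^{(1+2\delta)(\rho-kq)-k-1}
\]
members. By \eqref{eq:D0}, this is at least the clique number of $G[V_i]$.

Apply (F1) to each $G[V_i]$, generating at most $n$ members of each list. Every resulting label contains exactly one marker, whose index identifies the class. Labels in different classes therefore differ, and the combined labeling is proper. \qed

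\subsection*{Proof of Lemma~\ref{lem:strong}}
Let $J=2^{kD_S}$, which bounds the number of short labels. We first find a set $H$ of bounded clique number to which short labels can be confined.

Let $W$ be the set of vertices that put more than half of their $x^0$-mass on labels of depth less than $D_0$. By the clique constraints, $G[W]$ has clique number at most $2^{kD_0+1}$. A vertex $v\notin W$ has $\mu_v\le2\lambda_v$. So $\varphi(v)$ is defined and $\pi_v\le3C\lambda_v$.

Put $M=3CqJ$. Starting from $G-W$, remove an independent set of maximum $\pi$-weight, and repeat until $M$ sets have been removed, using (F2). Let $H$ be the union of $W$ and these sets. The clique number of $G[H]$ is at most $2^{kD_0+1}+M$. An independent set of $G-H$ weighs no more than any of the removed sets, whose total weight is at most $3C\val(\cP)$. Its weight is therefore at most $\val(\cP)/(qJ)$.

Now minimize $Z$ subject to (a) and two further conditions. First, vertices outside $H$ put no mass on short labels. Second, the restriction of $x$ to $H$ and the short labels lies in the convex hull of the proper partial labelings of $G[H]$ by short labels. By (F3) and (F4), we can solve this program and find the convex combination in (b) within the stated time.

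To prove (c), take an optimal labeling in $\cP$ with $\ell(v)\in\Lambda_v$ for all $v$. For each vertex outside $H$ with a short label, drop that label and set $y_v=1$. This is a feasible solution. The affected vertices form at most $J$ independent sets of $G-H$, so the objective increases by at most $\val(\cP)/q$. \qed

\subsection*{Proof of Lemma~\ref{lem:round}}
\paragraph{Choosing a scale.}
If $x_{v,\ell}>0$ and $\ell$ has depth more than $D_0$, then $\mu_v\le c_v(\ell)<\infty$. So $\varphi(v)$ is defined and $\pi_v\le C(\lambda_v+c_v(\ell))$. Let $T$ be the sum of $\pi_vx_{v,\ell}$ over these pairs. Then
\[
T\le C(\val(\cP)+Z)\le3C\val(\cP).
\]
Choose $s\in\{0,\dots,S-1\}$ such that the labels with depth in $(D_s,D_{s+1}]$ contribute at most $T/S$ to $T$. Call these labels \emph{middle}. Call a label \emph{shallow} if its depth is at most $D_s$, and \emph{deep} if its depth exceeds $D_{s+1}$. Let $z_v$ be the mass that $v$ puts on shallow labels, and let $Z_0$ be the contribution of shallow labels to $Z$.

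\paragraph{Blocks.}
Order the groups of all technologies by their index, breaking ties by technology. For a deep label $\ell$, let $Q$ be the last group that it meets, and put $\nu=|Q|$ and $t=|\ell\cap Q|\ge1$. The \emph{block} $\cB$ of $\ell$ consists of the labels obtained by replacing $\ell\cap Q$ with any $t$ members of $Q$. The \emph{enlarged block} $\cB^+$ is defined in the same way, with the twins of $Q$ also allowed. The plan is regular, so each vertex has the same price for all labels of $\cB^+$.

A label of $\cB^+$ determines $Q$, $t$ and the part outside $Q$. Distinct enlarged blocks are therefore disjoint. Their labels contain no marker. They are also not shallow, since $Q$ contains a position above $D_{s+1}$ and so all its positions exceed $D_{s+1}/2>D_s$.

The size of $Q$ satisfies $\nu>D_{s+1}/(q+1)=36q^2S\cdot2^{kD_s}$. Put $\nu^+=\nu+\lfloor\nu/q\rfloor$, $N=|\cB|=\binom{\nu}{t}$ and $N^+=|\cB^+|=\binom{\nu^+}{t}$. Since $1\le t\le\nu<\nu^+$, we have $N^+\ge\nu$ and $N^+/N\ge\nu^+/\nu\ge1+1/(2q)$. In particular $N\le N^+-N^+/(3q)$ and $2^{kD_s}\le N^+/(6q)$, so
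\begin{equation}
\label{eq:slack}
N+2^{kD_s}\le N^+-\frac{N^+}{6q}.
\end{equation}

\paragraph{Labels that are not shallow.}
Each vertex with $z_v<1$ makes an independent draw. It draws a middle or deep label $\ell$ with probability $x_{v,\ell}/(1-z_v)$, and draws nothing with the remaining probability $y_v/(1-z_v)$. We define a labeling $\psi$ of these vertices by scanning the fixed ordering. Suppose $v$ drew a deep label with block $\cB$, and fewer than $N^+$ vertices of $N^-(v)$ drew a label of $\cB$. Then let $\psi(v)$ be a label of $\cB^+$ not used on $N^-(v)$. In all other cases, let $\psi(v)=\varphi(v)$. The labeling $\psi$ is proper and uses no shallow label.

Fix $v$ and $\cB$. Let $X$ count the vertices of $N^-(v)$ that draw a label of $\cB$. It is a sum of independent indicators and is independent of the draw of $v$. Write $x_u(\cB)=\sum_{\ell\in\cB}x_{u,\ell}$, which is at most $1-z_u$. Summing over $u\in N^-(v)$ with $z_u<1$,
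\[
\E X=\sum_u\frac{x_u(\cB)}{1-z_u}
=\sum_ux_u(\cB)+\sum_uz_u\frac{x_u(\cB)}{1-z_u}
\le N+\sum_uz_u\le N+2^{kD_s}.
\]
Both inequalities use the clique constraints on $N^-(v)$. By \eqref{eq:slack}, $\mathrm{Var}\,X\le\E X\le N^+$, and Chebyshev's inequality gives
\[
\Pr[X\ge N^+]\le\frac{36q^2}{N^+}\le\frac1S.
\]
Thus a vertex that draws a deep label pays exactly the price of that label, except with probability at most $1/S$, when it pays $\pi_v$. A vertex that draws a middle label or nothing pays $\pi_v$. By the choice of $s$,
\begin{equation}
\label{eq:expect}
\E\sum_{v:\,z_v<1}(1-z_v)\,c_v(\psi(v))\le Z-Z_0+\frac{2T}{S}.
\end{equation}

The price of $\psi(v)$ depends only on the draw of $v$ and on whether $X\ge N^+$. After any of the draws are fixed, the distribution of $X$ can be computed by convolution. The method of conditional expectations therefore finds, in polynomial time, draws for which the sum in \eqref{eq:expect} is at most the right side. Fix the resulting $\psi$.

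\paragraph{Shallow labels.}
Take the convex combination in Lemma~\ref{lem:strong}(b) and erase all labels that are not shallow. This writes the shallow part of $x$ as a convex combination of proper partial labelings, with positive coefficients. The ones that leave $v$ unlabeled have total coefficient $1-z_v$. In particular, all of them label every vertex with $z_v=1$.

Complete each partial labeling by using $\psi$ on its unlabeled vertices. Each completion is proper, because $\psi$ is proper and uses no shallow label. The average total price of the completions is at most
\[
Z_0+(Z-Z_0)+\frac{2T}{S}\le\Big(1+\frac1q\Big)\val(\cP)+\frac6q\val(\cP).
\]
We return the cheapest one. \qed

\subsection*{Proof of Corollary~\ref{cor:concave}}
Assume $\varepsilon\le1$, and take $q$ and the breakpoints as in Section~\ref{sec:scheme}.

First consider one term with function $g$ and weights $w$. For an integer $x\ge0$, let $L_x$ be the affine function that agrees with $g$ at $x$ and $x+1$. By concavity, $L_x\ge g$ on the nonnegative integers. Its slope $s_x$ is nonnegative and nonincreasing in $x$. Its intercept $L_x(0)$ is nonnegative and nondecreasing in $x$. Hence the tariffs $(L_x(0),s_xw)$ form a technology, where $x$ ranges over the breakpoints up to the first one that is at least $\sum_vw(v)$. This list has polynomial length. If $x$ is the least breakpoint that is at least the integer $y$, then $L_x(y)\le g(x)\le(1+1/q)g(y)$. So the cost defined by this technology lies between the term and $1+1/q$ times the term.

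Let $\mathcal T_1,\dots,\mathcal T_d$ be the technologies of the $d$ terms. For $\sigma\in\{1,\dots,dq+1\}^d$ and $u\ge0$, take from each $\mathcal T_i$ the last tariff with set-up cost at most $\sigma_iu$. When all $d$ exist, add them to get one tariff. For fixed $\sigma$, increasing $u$ can only raise the set-up cost and lower the prices. So each $\sigma$ defines a technology, with at most $\sum_i|\mathcal T_i|$ tariffs. Let $f'$ be the cost defined by these $(dq+1)^d$ technologies. Clearly $f'\ge f$.

Now take one tariff from each $\mathcal T_i$, with set-up costs $a_1,\dots,a_d$ of sum $A$. If $A>0$, put $u=A/(dq)$ and $\sigma_i=\lfloor a_i/u\rfloor+1$. If $A=0$, put $u=0$ and take any $\sigma$. The tariff defined by $\sigma$ and $u$ has set-up cost at most $(1+1/q)A$, and its prices are at most the sums of the chosen prices. Hence $f'\le(1+1/q)^2f$. Apply Theorem~\ref{thm:main} to $f'$ with accuracy $1/q$, and note that $(1+1/q)^3\le1+\varepsilon$. \qed

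\subsection*{Proof of Proposition~\ref{prop:hard}}
(i) Given an interval graph $G$ and $m\ge\lceil\log\chi\rceil$, it is NP-hard to compute the least total size $\tau$ of a design with at most $m$ sets \cite{Lindgren2018}. We may assume $m\le n$, and $\tau\le mn$. Add a disjoint clique on $m+1$ vertices. Use the set-up cost $a=mn+1$, price $1$ on the old vertices, and price $P=a(m+1)$ on the new ones.

The best design with exactly $m$ experiments costs $am+Pm+\tau$. With more experiments, the cost is at least $a(m+1)+Pm$. With fewer, the labels on the new clique have total size at least $m+1$, so the cost is at least $P(m+1)$. Both bounds exceed $am+Pm+\tau$. Thus $\OPT$ determines $\tau$. Since $\OPT$ is a polynomially bounded integer, a fully polynomial scheme would compute it exactly.

(ii) Given a set cover instance, take a star whose leaves are the elements. For each set, create a technology with one tariff. Its set-up cost is $1$, and its price is $0$ on the members of the set and $\infty$ on all other vertices. A design of finite cost never intervenes on the center, so it must intervene on every leaf. Such designs correspond to set covers, and their cost is the number of sets used.

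(iii) Given a graph $G_0$, create for each edge $e=\{x,y\}$ two adjacent vertices $(x,e)$ and $(y,e)$. The result is a matching. Let $V_x$ be the set of copies of $x$, and put $f(I)=\sum_x\min\{1,|I\cap V_x|\}$. A vertex cover of $G_0$ gives a design of the same cost, consisting of the sets $V_x$ for $x$ in the cover. Conversely, the vertices $x$ such that a given design meets $V_x$ form a vertex cover whose size is at most the cost.

Vertex cover is a special case of set cover, and it has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$ \cite{Dinur2005}. \qed

\subsection*{Proof of Theorem~\ref{thm:submodular}}
(i) The Lov\'asz extension $\hat f(y)=\int_0^1f(\{v:y_v\ge\alpha\})\,d\alpha$ is convex, and it can be minimized over an explicit polytope in polynomial time \cite{GLS1988}. Minimize it over all $y\in[0,1]^V$ with $\sum_{v\in K}(1-y_v)\le1$ for every clique $K$. Let $y$ be a minimizer and $Z$ its value. The indicator of the union of an optimal design is feasible and $f$ is subadditive, so $Z\le\OPT$. By monotonicity, $f(\{v:y_v\ge\alpha\})\le Z/\alpha$ for $\alpha\in(0,1]$.

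Note that $h\ge2$. Let $A=\{v:y_v\ge1-1/h\}$ and $B=\{v:1/2\le y_v<1-1/h\}$. By the clique constraints, the remaining vertices are independent and the cliques of $G[B]$ have fewer than $h$ vertices. Label $G[A]$ properly with nonempty subsets of $h$ experiments. Label $G[B]$ properly with nonempty subsets of $\lceil\log h\rceil$ other experiments. Give the remaining vertices the empty label. This design costs at most
\[
h\,f(A)+\lceil\log h\rceil f(B)\le\Big(\frac{h^2}{h-1}+2\lceil\log h\rceil\Big)Z\le(h+2+2\lceil\log h\rceil)\OPT.
\]

(ii) Put $L=\lceil\log\chi\rceil$ and let $t$ be a positive multiple of $\chi$. Let $G$ consist of $L\chi t$ disjoint cliques of size $\chi$, so that $n=L\chi^2t$. Color each clique by an independent uniformly random bijection to $\{1,\dots,\chi\}$, and let $S_1,\dots,S_\chi$ be the color classes. Define
\[
f_0(I)=\min\{\chi t,|I|\},\qquad
f(I)=\min\Big\{\chi t,\ \sum_{j=1}^{\chi}\min\{|I\cap S_j|,\,t+t/\chi\}\Big\}.
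\]
These are the rank functions of a uniform matroid and of a truncated partition matroid. Under $f$, the design $S_1,\dots,S_{\chi-1}$ costs at most $(\chi-1)(t+t/\chi)$. Hence $\OPT<\chi t$.

Under $f_0$, every design costs at least $L\chi t$. This is clear if it has $L$ sets of size at least $\chi t$. Otherwise each clique must meet one of the smaller sets, since $L-1$ sets cannot separate $\chi$ vertices. The smaller sets then have total size, and so total cost, at least $L\chi t$.

Fix a set $I$ with $|I|\le\chi t$. Each $|I\cap S_j|$ is a sum of independent indicators, one per clique, with mean at most $t$. By the Chernoff bound, $f(I)\ne f_0(I)$ with probability at most $\eta=\chi e^{-t/(3\chi^2)}$. The same bound holds for larger $I$, by monotonicity and by considering a subset of size $\chi t$.

Consider an algorithm that makes at most $Q$ queries. We may let it prune its design to fewer than $n$ sets and then query those sets. Fix its random bits and run it on $f_0$. With probability at least $1-(Q+n)\eta$ over the coloring, $f$ agrees with $f_0$ on all the queried sets. In that case the run on $f$ is identical, and its output costs at least $L\chi t>L\cdot\OPT$ under $f$. Averaging over the random bits, success probability $1/2$ requires $(Q+n)\eta\ge1/2$. Since $t=n/(L\chi^2)$, this gives $Q=2^{\Omega(n)}$. \qed

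\end{document}
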